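# A SHORT JUSTIFICATION OF THE MIN-MAX ALGORITHM FOR ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Lee's Min-Max algorithm computes the least squares isotonic regression, with positive weights, on a finite partially ordered set. We give a short, self-contained proof that it is well defined, terminates and returns the regression. When the algorithm splits a set, its next stages are the beginning of a run of the same algorithm on the fragments. Induction disposes of these stages, and a count of blocks and points disposes of the others. The proof allows ties to be broken in any way and any eligible predecessor to be chosen.

*Key words and phrases.* Min-Max algorithm, isotonic regression, block class, finite termination.

**1. Introduction.** An isotonic regression is the order preserving function nearest to given data in weighted least squares; the book of Barlow et al. [2] is a general reference. For a simple order it is found by the Pool-Adjacent-Violators algorithm of Ayer et al. [1], which terminates because each step reduces the number of blocks. Early methods for partial orders are due to Brunk [4] and Gebhardt [5]. Lee [7] proposed the Min-Max algorithm, which both pools and splits blocks. Later methods include the recursive block class algorithm of Block, Qian and Sampson [3], the partitioning algorithms of Stout [8], and the interior point method of Kyng, Rao and Sachdeva [6].

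The difficulty in justifying the Min-Max algorithm is that a split undoes earlier work. The number of blocks may rise, and the least block average may fall. The only justification known to us is Lee's own [7, Theorems 6.1–6.4]. Its termination argument follows an identification element attached to each block, and depends on a representation of each block by its history of poolings.

We prove all four theorems without these devices. The algorithm is stated in Section 3, illustrated in Section 4 and justified in Section 5. Section 6 compares the two proofs and records the ideas taken from [7]. Identification elements remain useful in computation, and their main property is recovered in Section 7. No outside result is used in the proofs.

**2. Some preliminaries.** Let $X$ be a finite set with a partial order $\preccurlyeq$, let $g$ be a real function on $X$, and let $w$ be a positive one. A function $f$ is isotonic if $f(x)\le f(y)$ whenever $x\preccurlyeq y$. Put $\langle u,v\rangle=\sum_x w(x)u(x)v(x)$ and $\|u\|^2=\langle u,u\rangle$. An isotonic regression of $g$ is an isotonic $f$ minimizing $\|g-f\|^2$. For nonempty $S\subset X$ write

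$$\mathrm{Av}(S)=\sum_{x\in S}w(x)g(x)\Big/\sum_{x\in S}w(x).$$

Subsets carry the induced order. A lower set of $S$ is a subset closed downward in $S$, and an upper set of $S$ is one closed upward in $S$. A level set is a subset of $X$ containing every element that lies between two of its elements. A *block* is a nonempty level set $B$ such that

$$\mathrm{Av}(A)\le \mathrm{Av}(B)\quad\text{for each nonempty upper set } A \text{ of } B. \tag{2.1}$$

By taking complements, each nonempty lower set of a block $B$ has average at least $\mathrm{Av}(B)$.

**LEMMA 2.1.** *Let $S$ be a disjoint union of blocks with averages at least $t$, and let $L$ be a nonempty lower set of $S$. Then $\mathrm{Av}(L)\ge t$. The inequality is strict if $L$ meets one of these blocks whose average exceeds $t$.*

PROOF. $\mathrm{Av}(L)$ is a positively weighted mean of the numbers $\mathrm{Av}(L\cap B)\ge\mathrm{Av}(B)$, over the blocks $B$ which meet $L$. □

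For distinct cells $A,B$ of a partition, draw an arrow $A\to B$ if $x\preccurlyeq y$ for some $x\in A$ and $y\in B$. Call $A$ an *immediate predecessor* of $B$ if $A\to B$ and no longer path leads from $A$ to $B$. The partition is *acyclic* if the arrows form no directed cycle. In that case they generate a partial order, and every cell entered by an arrow has an immediate predecessor.

A *block class* is an acyclic partition of a level set into blocks. The cells of an acyclic partition of a level set are automatically level sets, since an element outside a cell and between two of its elements would give a cycle of length two. Thus only acyclicity and (2.1) will have to be checked.

**LEMMA 2.2.** *An acyclic partition remains acyclic if* (a) *a cell $V$ is merged with an immediate predecessor $P$, or* (b) *a cell $S$ is replaced by an acyclic partition $\Gamma$ of $S$. In case* (b)*, the immediate predecessor relation between cells of $\Gamma$ is the same in $\Gamma$ as in the whole partition.*

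PROOF. (a) A new cycle would come from an old path which leaves $\{P,V\}$ and returns to it. Since $P\to V$ and there was no cycle, this path runs from $P$ to $V$, contrary to immediacy. (b) No path leaves $S$ and returns, since it would give a cycle in the old partition. Both assertions follow. □

**3. The Min-Max algorithm.** For a nonempty set $G$, let $a$ be the greatest average of a nonempty upper set of $G$. The union $U$ of the upper sets attaining $a$ is the *maximum upper set* of $G$. It also attains $a$. Indeed, $s(A)=\sum_{x\in A}w(x)\{g(x)-a\}$ is nonpositive on upper sets and satisfies $s(A\cup A')+s(A\cap A')=s(A)+s(A')$, so the upper sets with $s=0$ are closed under union. Consequently $U$ satisfies (2.1) and $\mathrm{Av}(U)\ge\mathrm{Av}(G)$. Moreover $U=G$ exactly when $G$ satisfies (2.1).

At stage $I$ the algorithm holds a partition $\Delta^I$ of an upper set $X^I$ of $X$. It starts with the partition of $X^1=X$ into singletons and ends when $X^I$ is empty.

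PART I. Choose $V^I\in\Delta^I$ of least average, and call $t_I=\mathrm{Av}(V^I)$ the *value* of the stage.

1. *Removal.* If $V^I$ is a lower set of $X^I$, delete it from $\Delta^I$ and from $X^I$. Put $F^I=\emptyset$.
2. *Pooling.* Otherwise choose an eligible immediate predecessor $P^I$ of $V^I$. Let $U^I$ be the maximum upper set of $G^I=P^I\cup V^I$, and let $F^I=G^I-U^I$ be the set of *fragments*. Replace $P^I$ and $V^I$ by $U^I$ and the singletons of $F^I$.

PART II. Call stage $I$ *free* if $t_I\ge t_J$ for all $J<I$. At a free stage every immediate predecessor is eligible. At any other stage the eligible ones are those contained in $F^J$, where $J$ is the last earlier stage with $t_J>t_I$.

Lee takes $P^I$ to have the greatest average among the eligible predecessors. We shall not need this. A *run* is any sequence of stages which obeys the rules above and is continued as long as possible.

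**4. A numerical illustration.** The plan of the proof can be seen in the $4\times4$ example of [7, Tables 5.1 and 5.2]. Stage 12 is free, has value 16, and leaves the fragments $(3,2)\preccurlyeq(3,3)$, with data 25 and 9. Stage 13 has value 9 and pools these two points, just as the algorithm would if they were the whole problem. Stage 14 is free again and has value 16.

At a free stage of value $t$, call a block *high* if its average exceeds $t$. Let $h$ be the number of high blocks, $m$ the number of points they cover, and $b$ the number of all blocks. At the successive free stages 11, 12 and 14, the vector

$$(t,\;h,\;m,\;-b) \tag{4.1}$$

equals $(16,3,4,-6)$, $(16,3,5,-5)$ and $(16,4,8,-5)$. We shall see that it always increases in lexicographic order.

**5. Justification of the algorithm.** The first theorem below contains Theorems 6.1–6.3 of [7], and the second is Theorem 6.4 of [7].

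**THEOREM 5.1.** *In every run,* (a) *an eligible predecessor exists whenever pooling is called for,* (b) *each $\Delta^I$ is a block class,* (c) *$X^I$ is empty after finitely many stages, and* (d) *removals occur only at free stages.*

PROOF. We use induction on $|X|$, the empty case being trivial.

*From one free stage to the next.* Let $J$ be a free stage at which $\Delta^J$ is a block class; stage 1 is such a stage. Write $t,V,P,G,U,F$ for the objects of stage $J$. If $V$ is removed, a block class remains, and the next stage, if there is one, is free.

Otherwise an arrow enters $V$. So $V$ has immediate predecessors, and all are eligible. Apply Lemma 2.2 to merge $P$ and $V$, to cut $G$ into $F$ and its upper set $U$, and then to subdivide $F$ (omit the last two steps if $F$ is empty). It shows that

$$(\Delta^J-\{P,V\})\cup\{U\}\cup\Gamma \tag{5.1}$$

is a block class for every block class $\Gamma$ partitioning $F$. Its blocks outside $F$ have averages at least $t$, since $\mathrm{Av}(U)\ge\mathrm{Av}(G)\ge t$. As $U$ is nonempty, the theorem holds for the smaller partially ordered set $F$.

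We claim that, *as long as their values stay below $t$, the stages after $J$ are the initial stages of a run on $F$, and all are poolings.* Both runs begin with the singletons of $F$. Suppose they agree before stage $I$, so that $\Delta^I$ has the form (5.1), and let $t_I<t$.

Then $V^I$ belongs to $\Gamma$ and has the least average there. It is not a lower set of $F$, for it would then be a lower set of $G$, contrary to Lemma 2.1. Hence it is not a lower set of $X^I$ either, and both runs call for pooling. By Lemma 2.2(b), its immediate predecessors inside $F$ are the same in both runs. The last stage $K<I$ with $t_K>t_I$ satisfies $K\ge J$. If $K>J$, both runs confine the choice to $F^K\subset F$. If $K=J$, the run on $X$ confines it to $F$, while the run on $F$ is at a free stage. The eligible predecessors therefore coincide, and the claim follows.

By the theorem for $F$, these stages are finite in number, each has an eligible predecessor, and each produces a block class (5.1). They remove nothing, so they are followed by a stage of value at least $t$. That stage is the next free one, and its block class has the form (5.1). Passing in this way from each free stage to the next proves (a), (b) and (d).

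*The number of free stages.* The vector (4.1) has finitely many possible values, because $t$ is the average of a subset of $X$. So (c) follows if this vector increases strictly, in lexicographic order, from each free stage to the next. The value $t$ cannot fall. Suppose that it is unchanged. There are three cases.

(i) *$V$ is removed, or $\mathrm{Av}(P)=t$.* In the latter event, (2.1) for $P$ and $V$ shows that no upper set of $G$ has average above $t=\mathrm{Av}(G)$, so $U=G$. In either event the high blocks are unchanged and $b$ falls by one.

In the other two cases $P$ is high. Then so is $U$, since $\mathrm{Av}(U)\ge\mathrm{Av}(G)>t$. By (5.1), all high blocks other than $P$ survive to the next free stage.

(ii) *$P$ is high and meets $F$.* Since $F$ is a lower set of $G$, Lemma 2.1 gives $\mathrm{Av}(F)>t$. Thus $\Gamma$ contains a further high block, and $h$ increases.

(iii) *$P$ is high and $P\subset U$.* Since $P\to V$, the upper set $U$ also contains a point of $V$. Thus $h$ does not fall and $m$ increases. □

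**THEOREM 5.2.** *In every run, the function $g^*$ equal to $\mathrm{Av}(B)$ on each removed block $B$ is the unique isotonic regression of $g$.*

PROOF. Let $B_1,\dots,B_r$ be the blocks in order of removal. By Theorem 5.1 they partition $X$ and their averages are nondecreasing. Each $B_j$ is a lower set of $B_j\cup\dots\cup B_r$. Hence $g^*$ is isotonic.

Let $f$ be isotonic. On $B_j$ it is a constant plus a nonnegative combination of indicators of the upper sets $\{x\in B_j:f(x)\ge c\}$. The sum of $w(g-g^*)$ is zero over $B_j$, and by (2.1) it is nonpositive over each upper set of $B_j$. Adding over $j$ gives $\langle g-g^*,f\rangle\le0=\langle g-g^*,g^*\rangle$. Therefore

$$\|g-f\|^2\ge\|g-g^*\|^2+\|g^*-f\|^2 ,$$

and $g^*$ is the unique minimizer. □

**6. A comparison with the original proof.** Several ingredients come from [7]. Lee observed that the stages following a split stay within the fragments until the value recovers. The bound on lower sets of $F$ appears in the proof of his Lemma 4.1, and the proof of his Theorem 6.3 compares $P$ with $U$ at stages of a common greatest value. Lemma 2.2 does the work of the linear orderings in his Theorem 6.2. Recursion is an explicit part of the different algorithm in [3], and the inequality ending Section 5 is the standard criterion for projection on a convex cone; see [2].

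The saving comes from two steps. First, the stages within the fragments are identified with a run on a smaller set, so one induction supplies their eligibility, their block classes and their finiteness. Second, progress at the free stages is read from the current partition alone.

In [7], by contrast, Lemma 4.1 on earlier stages leads to a representation (4.3) of each block by nested intersections of earlier maximum upper sets. This yields Theorem 4.2 there, on identification elements. Termination is then proved by following one such element around a supposed loop, with each step taken to be uniquely determined. The representation, the identification elements, the loop and the uniqueness of the steps are all unnecessary here. So are the prior existence of the regression and Theorem 2.4 of [2], on which Lee's proof of optimality relies. We make no claim about running time beyond finiteness.

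**7. An application to the search for the maximum upper set.** The five search methods of [7] rest on Theorem 4.2 of that paper. It played no part above, but it too can be proved without the representation of blocks. Define identification elements by $e(\{x\})=x$ for the initial singletons and the fragments, and by $e(U^I)=e(P^I)$.

**THEOREM 7.1.** *At a pooling stage $I$ of any run, each nonempty upper set $A$ of $G^I$ which omits $e(P^I)$ has $\mathrm{Av}(A)\le t_I$. Moreover $e(P^I)\in U^I$, so only upper sets containing $e(P^I)$ need be searched.*

PROOF. We use induction on $I$, so that $e(P^I)\in P^I$. By (2.1), the set $A\cap V^I$ is empty or has average at most $t_I$. We show the same for $A\cap P^I$, which is empty if $P^I$ is a singleton.

Otherwise $P^I$ was created as $U^K$ at some stage $K<I$ and belongs to all of $\Delta^{K+1},\dots,\Delta^I$. If $t_K>t_I$, Part II gives $P^I\subset F^J$ for some $J$ with $K\le J<I$. This is impossible, because the points of $F^J$ are singletons in $\Delta^{J+1}$. Hence $t_K\le t_I$. Now $A\cap P^I$ is an upper set of $G^K$ omitting $e(P^K)$, so it is empty or has average at most $t_K\le t_I$. This proves the first assertion.

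If $U^I$ omitted $e(P^I)$, we would have $\mathrm{Av}(U^I)\le t_I\le\mathrm{Av}(G^I)$. Then $G^I$ would attain the greatest average, giving $U^I=G^I$, a contradiction. □
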